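\documentclass[nobibnotes,nofootinbib,11pt,onecolumn,tightenlines,rmp]{revtex4}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Chaos and Memory Hopping without Hubs in Excitable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how little synaptic fatigue a Hebbian network needs for chaos when all its nodes have the same degree. We take the model of Johnson, Marro and Torres, with quadratic fatigue of strength $1-\Phi$, parallel updating and a fixed number of random patterns, in the mean--field limit of modular graphs of large degree. Random regular wiring was reported to require $1-\Phi\simeq1$, and chaos was not seen above $0.35T_c$. We prove that, for every $0<|1-\Phi|\le1/4$ and every $0<T<T_c$, some regular wiring sustains robust chaos, which in our construction is slow and of small amplitude. Neither $\Phi\neq1$ nor $T<T_c$ can be dropped. At low temperature, we also construct regular wirings on which the whole network hops chaotically among all the stored patterns, with any prescribed accuracy and a hopping time independent of $T$, using fatigue of order $(T/T_c)\ln(T_c/T)$. A speed limit shows that order $T/T_c$ is necessary for this on every regular modular wiring. The wirings are specially designed, but are independent of the patterns.
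\end{abstract}

\maketitle

A network of excitable elements can hold a pattern of activity against noise. The standard example is associative memory, in which symmetric weights turn a set of stored patterns into attractors \cite{Hopfield}. That symmetry also provides a Lyapunov function, so that the activity ends up at rest or in a cycle of period two \cite{Goles,Marcus}. A system which is to wander among its memories needs something more. One candidate is the fast, activity--dependent change of synaptic strength \cite{Tsodyks}, which makes a fully connected network hop chaotically if it is strong enough \cite{MTC}.

Johnson, Marro and Torres \cite{JMT} asked how the wiring affects the amount of such ``fatigue'' that is needed. For uncorrelated random graphs, they located the loss of retrieval at $1-\Phi_0=\langle k\rangle^{\alpha+1}/\langle k^{\alpha+1}\rangle$, where $k$ is the degree, $\alpha$ is an exponent of the model and $\Phi=1$ means static weights. Their simulations showed chaos setting in close to $\Phi_0$, and never above about $0.35T_c$. A regular graph then needs fatigue of order one, while a scale--free graph needs very little. The search for an optimal topology was continued in \cite{IJBC}. It was later found that degree correlations can raise $T_c$ \cite{assort} and that modules can support short--term memory \cite{modular}.

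Here we determine how far these thresholds can be moved with no heterogeneity at all. In the mean--field limit, and for weak quadratic fatigue, suitable regular wirings are chaotic at every $\Phi\neq1$ and every $0<T<T_c$, which is best possible. We also find, up to a logarithm, the least fatigue with which such wirings can hop among all the memories at a fixed pace at low temperature. Our method is a realization of prescribed dynamics in the sense of Pol\'a\v{c}ik \cite{Polacik}. The closest results we know are those of Vakulenko and coworkers \cite{Vakulenko}, who use hubs and freely chosen asymmetric weights, and of Nijholt \textit{et al.}\ \cite{Nijholt}, who obtain chaos from a degenerate equilibrium by choosing a coupling matrix. In our case the weights are fixed by the Hebb rule and only an undirected graph may be chosen. We borrow from other settings the ideas that periodic modulation breaks reciprocity \cite{Sounas} and that a clock lets a symmetric network imitate an asymmetric one \cite{Sima}.

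Let $N$ nodes, $s_i=\pm1$, occupy a simple undirected graph of constant degree $k$. The values of $M$ stored patterns at node $i$ form a vector $\xi_i\in\{\pm1\}^M$. These vectors are uniform, independent of each other and independent of the graph. All nodes are updated at once, $s_i$ becoming $\pm1$ with probability $\frac12[1\pm\tanh(\beta\,\xi_i\cdot H_i)]$, where
\[
H_i=\frac1k\sum_{j\sim i}g(m_j)\,\xi_js_j,\qquad m_j=\frac1k\sum_{l\sim j}\xi_ls_l,\qquad g(y)=1-f|y|^2 .
\]
Here $f=1-\Phi$, $\beta=T_c/T$ and $T_c=k/N$, with $T>0$ throughout. This is the model of \cite{JMT} with the exponent $\alpha=2$ used in its simulations, apart from a factor $1+M/N$ which tends to one. Depression corresponds to $f>0$ and facilitation to $f<0$. The overlap $N^{-1}\sum_i\xi_is_i$ signals perfect retrieval when it belongs to $\Sigma=\{\pm e_1,\dots,\pm e_M\}$, where the $e_\nu$ are the coordinate vectors. We call the elements of $\Sigma$ \textit{memories}.

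A \textit{regular wiring} is specified by a finite symmetric matrix $W_{ab}\ge0$ with positive row sums $\pi_a$. The nodes are divided into modules of sizes proportional to $\pi_a$, and each node of module $a$ has a fraction $P_{ab}=W_{ab}/\pi_a$ of its $k$ neighbors in module $b$ \cite{note1}. We say that $a$ gives weight $P_{ab}$ to $b$. As $N,k\to\infty$ with $M$ fixed, the overlaps $x_a\in\mathbb R^M$ of the modules follow the map
\begin{equation}
y_a=\sum_bP_{ab}x_b,\quad z_a=g(y_a)x_a,\quad h_a=\sum_bP_{ab}z_b,\quad x_a(t+1)=G(\beta h_a(t)),\label{map}
\end{equation}
where $G(h)=\mathbb E[\xi\tanh(\xi\cdot h)]$. The global overlap is $m=\sum_a\pi_ax_a/\sum_a\pi_a$. For one module and one pattern, (\ref{map}) is the map of \cite{JMT} for a regular graph.

This description is exact in the limit, over any finite time. Indeed, draw the initial spins independently, with laws that depend only on the module and on $\xi_i$. Generate auxiliary spins $\hat s_i$ from the same initial state and random numbers, but with $H_i$ replaced by $h_a$. The pairs $(\xi_i,\hat s_i(t))$ are independent, and $\mathbb E[\xi_i\hat s_i(t)]=x_a(t)$. Suppose that $\max_i\Pr[s_i(t)\ne\hat s_i(t)]\to0$. By Chebyshev's inequality $m_i\to y_a$, and hence $H_i\to h_a$, in mean and uniformly in $i$. The supposition then holds at $t+1$. All the results below concern (\ref{map}), with the $x_a$ in the range of $G$, which is open.

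We shall use a few elementary facts. On a pattern axis, $G(he_\nu)=e_\nu\tanh h$ and $DG(he_\nu)$ is $1-\tanh^2h$ times the identity. In general $|G(h)|\le\tanh|h|$, by the Cauchy--Schwarz inequality and the concavity of $\tanh^2\sqrt s$. The power series of $\artanh$ gives
\begin{equation}
1+\frac{p^2}3<\frac{\artanh p}{p}\le\frac{1-2p^2/3}{1-p^2},\qquad 0<p<1.\label{elem}
\end{equation}

A first consequence of the map is a set of limits which no regular wiring can overcome.

\medskip\noindent\textbf{(A)} \textit{For every regular wiring and every orbit of (\ref{map}),}
\begin{equation}
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n|m(t+1)-m(t-1)|\le2\,|1-\Phi|\,\frac{T_c}T.\label{speed}
\end{equation}
\textit{If $\Phi=1$, then $x(t+2)-x(t)\to0$. If $|1-\Phi|\le1/4$ and $T\ge T_c$, then $x(t)\to0$.}\medskip

To see this, normalize $\sum_a\pi_a=1$ and put $\langle x,x'\rangle=\sum_a\pi_a\,x_a\cdot x_a'$, so that $P$ is self--adjoint with norm one. Let $I$ be the Legendre transform of $\mathbb E\ln\cosh(\xi\cdot h)$. It takes values in $[0,\ln2]$, its Hessian is at least the identity, and $\nabla I(G(h))=h$. We use the bounded function
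\[
\mathcal L_t=-\beta\langle x(t),Px(t-1)\rangle+\sum_a\pi_a[I(x_a(t))+I(x_a(t-1))],
\]
which is the vector form of that in \cite{Marcus}. Write $\Delta_t=x(t+1)-x(t-1)$. Convexity of $I$ and the bound $|z_a-x_a|\le|f|$ give
\[
\mathcal L_{t+1}-\mathcal L_t\le\beta\langle P[z(t)-x(t)],\Delta_t\rangle-\tfrac12\|\Delta_t\|^2\le\beta|f|\,\|\Delta_t\|-\tfrac12\|\Delta_t\|^2 .
\]
The average $\bar\Delta$ of $\|\Delta_t\|$ over $n$ steps therefore satisfies $\bar\Delta^2\le2\beta|f|\bar\Delta+O(1/n)$. Since $|m(t+1)-m(t-1)|\le\|\Delta_t\|$, this proves (\ref{speed}). For $f=0$ we obtain $\sum_t\|\Delta_t\|^2<\infty$. Finally, if $\beta\le1$ and $|f|\le1/4$, one step takes $r=\max_a|x_a|>0$ to at most $\tanh(r+r^3/4)$, which is less than $r$ by (\ref{elem}). This proves (A).

Our next concern is to show that, for $|1-\Phi|\le1/4$, chaos is possible everywhere else. Say that a smooth map $F$ \textit{expands} on a compact set $\mathcal K$ with nonempty interior if two conditions hold. First, $F$ sends $\mathcal K$ into its interior. Second, there are quadratic forms $Q_u$, continuous in $u\in\mathcal K$ and each taking some positive value, such that
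\[
Q_{F(u)}(DF(u)\,v)>2Q_u(v)\qquad\text{for all }u\in\mathcal K,\ v\ne0 .
\]
We call a map \textit{robustly chaotic} if one of its iterates expands on some set. Every orbit starting in that set then has a positive Lyapunov exponent. By compactness, the property survives $C^1$--small perturbations.

\medskip\noindent\textbf{(B)} \textit{For every $M\ge1$, $0<|1-\Phi|\le1/4$ and $0<T<T_c$, there is a regular wiring for which (\ref{map}) is robustly chaotic.}\medskip

We need two preliminary steps, the first being a form of Tikhonov's reduction \cite{Tikhonov}. Let a family of maps have a slow variable $u$ and finitely many groups of fast variables $w_l$, with
\begin{equation}
u'=u+\kappa[A(u,w)+o(1)],\qquad w_l'=\Lambda_lw_l+C_l(u,w_1,\dots,w_{l-1})+o(1).\label{slow}
\end{equation}
Here $A$ and $C_l$ are smooth, each matrix $\Lambda_l$ has spectral radius less than one, and the remainders vanish in $C^1$ on compact sets as $\kappa\to0$. Let $\bar w(u)$ be the fixed point of the limiting fast equations, and let $\phi_s$ be the flow of $\dot u=A(u,\bar w(u))$. \textit{If $\phi_s$ expands on $\mathcal K$ for some $s>0$, then (\ref{slow}) is robustly chaotic for small $\kappa$.}

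In fact, as long as $u$ stays bounded, induction on $l$ gives $w(t)-\bar w(u(t))=O(e^{-ct})+o(1)$ for some $c>0$. The slow equation is thus Euler's scheme for $\phi$, with errors whose sum over $\lfloor s/\kappa\rfloor$ steps is $o(1)$. By Gronwall's inequality, $u$ does stay bounded, and this iterate converges to $(u,w)\mapsto(\phi_s(u),\bar w(\phi_s(u)))$. Appending the tangent equations, with $du$ slow and $dw$ fast, yields a system of the same form, so the derivatives converge too. The limit expands on the product of $\mathcal K$ and a large ball, with the forms $Q_u(du)-c'|dw|^2$ for small $c'>0$. This proves the claim. The same argument applies to the time--$s$ map of $\dot u=A+o(1)$, $\kappa\dot w_l=-w_l+C_l+o(1)$.

The second step concerns equations for vectors $u_i\in\mathbb R^M$, with first components $u_i^1$, of the form
\begin{equation}
\dot u_i=\Big(\sum_jJ_{ij}u_j^1+b_i\Big)e_1+d_iu_i-\Gamma(u_i).\label{cubic}
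\end{equation}
Here $\Gamma$ is a given homogeneous cubic map with $\Gamma(e_1)=\gamma e_1$ and $\gamma\ne0$. \textit{For some number of indices and some real $J_{ij},b_i,d_i$, a time--$s$ map of (\ref{cubic}) expands on a compact set.}

To show this, start from a smooth vector field $Y(U)$ in a Euclidean space which has a hyperbolic attractor with a nontrivial unstable bundle. An example is the suspension of Smale's solenoid \cite{Smale}, embedded with contracting normal directions. Split a tangent vector on the attractor as $v^{\rm u}+v^{\rm s}+cY$, put $Q=|v^{\rm u}|^2-|v^{\rm s}|^2-c^2$, and extend $Q$ continuously. For large $s$, the time--$s$ map then expands on a small trapping neighborhood. By robustness, we may assume that $Y$ is a polynomial.

Products can be computed with cubes, because $6a^2=(a+1)^3-(a-1)^3-2$ and $4ab=(a+b)^2-(a-b)^2$. Hence there is a finite recursion $r_l=\ell_l(U,r_1,\dots,r_{l-1})^3$, with each $\ell_l$ affine, such that each $Y_i(U)+\gamma U_i^3$ equals an affine function $\ell_i^*(U,r)$.

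Now take all $d_i=-1/\kappa$ in (\ref{cubic}), and write the part of $u_i$ orthogonal to $e_1$ as $\kappa v_i$. Then $\kappa\dot v_i=-v_i+O(\kappa)$, and the affine terms in the equations for the first components remain arbitrary. Use one index for each $U_i$, and two more, with first components $w_l$ and $\tilde w_l$, for each $l$. Redefine $r_l$ as the linear combination $(2w_l-\tilde w_l)/(6\gamma\kappa)$. Choose the affine terms for $U_i$, $w_l$ and $\tilde w_l$ to be $\ell_i^*$, $(\ell_l-w_l)/\kappa$ and $(2\ell_l-\tilde w_l)/\kappa$, respectively. In the variables $(U,w,r,v)$ one finds
\[
\dot U_i=\ell_i^*-\gamma U_i^3+O(\kappa),\qquad\kappa\dot w_l=-w_l+\ell_l+O(\kappa),\qquad\kappa\dot r_l=-r_l+w_l^3+O(\kappa).
\]
The reduced equation is $\dot U=Y(U)$, so the first step gives the claim.

It remains to realize (\ref{cubic}) by a wiring, which we build from clocks, cells and relays. A \textit{clock} is a pair of modules that give all their weight to each other. Since $\beta>1$, the equation $m_*=\tanh(\beta g_*m_*)$, with $g_*=1-fm_*^2$, has a root in $(0,1)$. For any $\sigma,\sigma'\in\Sigma$, the pair has an orbit in which it swaps the overlaps $m_*\sigma$ and $m_*\sigma'$ at each step. Up to this swap, the multipliers are $\beta(1-m_*^2)g_*$ and $\beta(1-m_*^2)(g_*\pm2fm_*^2)$. By (\ref{elem}) and $2|f|/g_*\le2/3$, their moduli are at most
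\begin{equation}
(1-\tfrac23m_*^2)(1+\tfrac23m_*^2)<1.\label{stable}
\end{equation}
We take one clock for each $(\sigma,\sigma')$. For the moment, other modules may give weight to the clocks without the clocks giving any back. A module with spare weight $\varrho$ can then distribute it so as to draw any \textit{signal} $c(t)e_1$ of period two with $|c(t)|\le\varrho m_*$. This adds $c(t)e_1$ to its $y$ and $g_*c(t)e_1$ to its $h$.

\textit{Cell} $i$ consists of two modules, $a_i^0$ and $a_i^1$, which give each other weight $\theta$. The first is called \textit{active} at even times and the second at odd times. Otherwise they are \textit{resting}. Before relays are attached, the active module draws the signal $c_0e_1$, with $c_0=(1-\theta)m_*/2$, and the resting one draws zero. There is then an orbit on which the active module has overlap $0$ and the resting one has overlap $pe_1$. Here $p$ is the positive root of
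\[
p=\tanh[\beta(\theta p+g_*c_0)].
\]
Put $y_0=\theta p+c_0$ and $\lambda=\beta\theta(1-p^2)$. Since $\beta\theta p\le\artanh p$, (\ref{elem}) gives $\lambda\le1-2p^2/3$, so the resting value is stable. The multiplier of the active value is $\beta\theta g(y_0)$, which is continuous in $\theta\in[0,1]$. It vanishes at $\theta=0$, and at $\theta=1$ it exceeds $(1-p^2/4)(1+p^2/3)>1$. We may therefore fix $\theta\in(0,1)$ with
\[
\beta\theta g(y_0)=1 .
\]

For each ordered pair $(i,j)$, including $i=j$, we add four \textit{relays}. Each is a module that gives a small weight $q$ to $a_j^0$, the same to $a_i^1$, and the rest to the clocks. The four draw the signals with $(c(0),c(1))=(m_*/2,\pm m_*/4)$ and $(m_*/4,\pm m_*/2)$. At any time, one of the two cell modules attached to a relay is active and the other is resting. On the orbit above, the local overlap and the state of relay $r$ are thus $e_1$ times
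\[
\bar y_r(t)=qp+c(t),\qquad\bar x_r(t)=\tanh[\beta(qp+g_*c(t-1))].
\]
Let $K_r(t)=-2f\beta q\,\bar x_r(t)\bar y_r(t)$. As $q\to0$, the four vectors $(K_r(0),K_r(1))/(2f\beta q)$ tend to $\pm(k_1,k_2)$ and $\pm(k_2,k_1)$, where $k_1>k_2>0$ because $2\tanh x>\tanh2x$. Fix $q$ so small that the origin is interior to their convex hull. Given $J_{ij}$, we can then choose numbers $\varpi_r>0$ for these four relays such that
\begin{equation}
\sum_r\varpi_rK_r(0)=J_{ij},\qquad\sum_r\varpi_rK_r(1)=0.\label{oneway}
\end{equation}
This is how an arbitrarily weak fatigue produces a one--way coupling.

For small $\delta$, let $a_j^0$ and $a_i^1$ each give weight $\delta^2\varpi_r$ to relay $r$. Change the signal of the active module of cell $i$ to $(c_0+\delta^2\psi_i)e_1$, with $\psi_i$ to be fixed. Give the resting module a signal of order $\delta^2$ which, together with the unperturbed outputs of its relays, produces the field $\delta^3b_ie_1/(2\beta)$.

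Write the active overlap as $\delta u_i$, the resting overlap as $pe_1+\delta^2\rho_i$, and that of a relay as $\bar x_re_1+\delta\chi_r$. Scale the deviations of the clocks by $\delta^4$. By (\ref{stable}), these are contracting variables, and they enter nowhere else at the orders shown below. Let $u_{(r)}$ be the variable of the currently active neighbor of relay $r$. The symbol $\ast$ will stand for scalars which may depend on the parity of $t$ and on the $\varpi_r$, but not on $\delta$, the $\psi_i$ or the variables. Expanding (\ref{map}), with $G(h)=h-\frac13\mathbb E[\xi(\xi\cdot h)^3]+O(|h|^5)$, gives
\begin{align*}
\chi_r'&=\ast\,u_{(r)}+O(\delta),\\
\rho_i'&=\lambda\big[\rho_i+(-f\theta^2p|u_i|^2+g_*\psi_i/\theta+\ast)e_1\big]+O(\delta),\\
u_i'&=u_i+\delta^2\Big\{-\tfrac13\mathbb E[\xi(\xi\cdot u_i)^3]-2f\beta\theta y_0(\theta\rho_i^1+\psi_i+\ast)u_i+\tfrac12b_ie_1\\
&\hspace{6em}+\sum_r\varpi_r\big[\beta g(\bar y_r)\chi_r+K_r(t)u_{(r)}^1e_1\big]\Big\}+O(\delta^3).
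\end{align*}
The sum runs over the relays attached to the resting module of cell $i$. The remainders are smooth, so the estimates hold in $C^1$.

Two steps of this map have the form (\ref{slow}) with $\kappa=\delta^2$. At the fast equilibrium, each $\chi_r$ in the sum is a scalar multiple of $u_i$, because the module now resting was active one step earlier. Using (\ref{oneway}), the reduced flow is therefore (\ref{cubic}), with
\[
d_i=-4f\beta\theta y_0\Big(1+\frac{g_*\lambda}{1-\lambda}\Big)\psi_i+\ast,\qquad\Gamma(u)=\tfrac23\mathbb E[\xi(\xi\cdot u)^3]-2\mu|u|^2u,
\]
where $\mu=2f^2\beta\theta^4y_0p\lambda/(1-\lambda)$. Since $f\ne0$, the $\psi_i$ give arbitrary $d_i$. Moreover, $1-\lambda\ge2p^2/3$, $\beta\theta=1/g(y_0)\le4/3$ and $\beta y_0\le\frac43\artanh p$. With (\ref{elem}), these imply
\[
\mu\le3f^2\theta^4(\beta\theta)(\beta y_0)\frac{1-p^2}{p}<\frac{16}3f^2\le\frac13 .
\]
Hence $\gamma=\frac23-2\mu\ne0$. By the two preliminary steps, the map is robustly chaotic for suitable $J_{ij},b_i,\psi_i$ and small $\delta$, which we now fix.

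Finally, we make the wiring undirected. Give each cell module size $1$, and relay $r$ size $\delta^2\varpi_r/q$. Then $W_{ab}=\pi_aP_{ab}$ is symmetric among cells and relays. Extend it symmetrically to their links with the clocks, and set $W=R$ on the link inside each clock. As $R\to\infty$, the map of this regular wiring tends in $C^1$ to the one just studied. Robustness proves (B), and also allows $W$ to be taken rational.

The motion obtained in this way is slow and has small amplitude. Our second wiring shows that, at low temperature, the whole network can be made to hop among the memories.

\medskip\noindent\textbf{(C)} \textit{For every $M\ge1$ and $0<\varepsilon\le1/5$, there are an even integer $\tau$ and a constant $C$ with the following property. If $T\le T_c/C$ and}
\begin{equation}
C\,\frac T{T_c}\ln\frac{T_c}T\le|1-\Phi|\le\frac14,\label{range}
\end{equation}
\textit{then there are a regular wiring and a nonempty open set $\mathcal U$ of states such that:}

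(i) \textit{every orbit from $\mathcal U$ has largest Lyapunov exponent at least $(\ln2)/\tau$;}

(ii) \textit{on every such orbit, $m(n\tau)$ is within $\varepsilon$ of a memory for all $n$ outside a set of upper density at most $\varepsilon$;}

(iii) \textit{for every nonempty open subset of $\mathcal U$ there is an $n_0$ such that, given any sequence of memories $\sigma^{(n)}$, some orbit from that subset has $|m(n\tau)-\sigma^{(n)}|\le\varepsilon$ for all $n\ge n_0$.}

\noindent\textit{Conversely, no regular wiring satisfies} (iii) \textit{if $|1-\Phi|<T/(2\tau T_c)$.}\medskip

The converse follows from (\ref{speed}), since an orbit which alternates between two memories moves $m$ by at least $\sqrt2-2\varepsilon>1$ every $\tau$ steps. For the construction, we place almost all the nodes in a chain divided into one domain for each memory. A small chaotic controller then moves the domain walls.

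From now on, implied constants depend only on $M$ and $\varepsilon$, and $\beta$ is large. Put $\eta=12(\ln\beta)/\beta$ and $\omega=\beta^{-10}$. We say that a field $h$ \textit{locks} a module at $\sigma\in\Sigma$ if $(\xi\cdot\sigma)(\xi\cdot h)\ge\eta/2$ for all $\xi$. The next state $G(\beta h)$ is then within $\omega$ of $\sigma$, and its derivative in $h$ has norm at most $\omega$.

We first provide couplings for a given set of \textit{working} modules, with sizes $\pi_a$ and spare weights $\varrho_a>0$. A \textit{twin} on $(a,b)$ consists of two relays of equal size. Each gives weight $q$ to $a$ and to $b$, and the rest to the clocks. The case $a=b$ is allowed. The clock weights are chosen so that, with the clocks at exact memories, the two relays draw opposite signals $\pm c(t)\sigma(t)$. Here $c(t)\in\{\frac14,\frac12\}$ and $\sigma(t)\in\Sigma$ have period two. The link inside each clock has $W$ equal to $R$ times the total size of the relays.

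For $q$ small and $R$ large, depending only on $M$, the clocks and relays stay locked whatever the working modules do. Indeed, $g\ge3/4$ always, so a clock module is locked by its partner. The field on a relay is then $\pm(1-f)c(t)\sigma(t)+O(q+1/R)$, with a constant depending only on $M$. The states of a twin at time $t$ are thus $\pm\sigma(t-1)+O(\omega)$, and they cancel in $y_a$ up to $O(\omega)$. By contrast, their outputs add up to
\begin{equation}
z_++z_-=-4fq\,c(t)\,\sigma(t-1)\,[\sigma(t)\cdot(x_a+x_b)]+O(\omega).\label{twin}
\end{equation}
This also holds for the first derivatives with respect to the working modules.

Reversing $\sigma(1)$ changes the sign of (\ref{twin}) at both parities, while changing $c(0)$ or $c(1)$ affects only one parity. Positive combinations of twins therefore give any $M\times M$ matrix of period two acting on $x_a+x_b$. Twins on $(a,a)$ adjust the diagonal terms. Taking for $b$ a clock module that stays at $e_1$ supplies constant terms. We can thus add to $h_a$ any field
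\begin{equation}
\sum_bJ_{ab}(t)x_b+B_a(t)+O(\omega),\qquad\pi_aJ_{ab}(t)=\pi_bJ_{ba}(t),\label{coupling}
\end{equation}
where the matrices $J_{ab}$ and vectors $B_a$ have period two. The spare weights suffice provided that all entries are at most $c_1|f|$. Here $c_1>0$ depends only on $M$ and on the number, sizes and spare weights of the working modules. Any weight left over goes to twins whose effects cancel. The total size of relays and clocks is at most $\sum_a\pi_a\varrho_a$ times a constant depending only on $M$.

The working modules are a chain and a controller. The chain has sites $a=1,\dots,L$ of size one. Each gives weight $(1-\varrho)/2$ to each adjacent site, an end site counting itself as its missing neighbor, and has spare weight $\varrho$. The controller modules have equal sizes adding up to $\varrho L$, and all their weight is spare. Choose $\varrho$ small and $L$ large, so that $|m-\sigma|\le\varepsilon$ whenever all but $100M$ sites are locked at $\sigma$. Set $\tau=40L$.

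List the memories as $\sigma_0,\dots,\sigma_{2M-1}$. A \textit{wall configuration} is a vector $X$ for which consecutive terms of $0<X_1<\dots<X_{2M-1}<L$ differ by at least $20$. It assigns $\sigma_\ell$ to the positions between $X_\ell$ and $X_{\ell+1}$, and $\sigma_0$ and $\sigma_{2M-1}$ to the two ends. Wall configurations form a convex set. For each $j$, choose one with half--integer entries, $X^{(j)}$, in which every domain except that of $\sigma_j$ has length at most $21$.

Remove from the circle $\mathbb R/\mathbb Z$ small gaps around the points $(j+\frac12)/(2M)$. This leaves $2M$ closed arcs, the $j$th centered at $j/(2M)$. The map $\varphi\mapsto8M\varphi$ winds each arc more than three times around the circle, and sends the center of each gap to the fixed point $0$. Make the gaps so short that any visit to one is followed by $\lceil1/\varepsilon\rceil$ steps in the arc containing $0$, even if small errors are made at each step. Let $X(\varphi)$ be a continuous family of wall configurations which equals $X^{(j)}$ on the $j$th arc.

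Next, take disjoint annuli $\mathcal A_0,\dots,\mathcal A_{\tau/2-1}$ in $(-1,1)^2$, with coordinates $(\varphi,r)\in(\mathbb R/\mathbb Z)\times[-1,1]$. Let $\Psi$ send $(\varphi,r)$ in each annulus to $(\varphi,0)$ in the next, and in the last to $(8M\varphi,0)\in\mathcal A_0$. For $u\in\mathcal A_j$, define
\[
X(u)=(1-2j/\tau)X(\varphi)+(2j/\tau)X(8M\varphi).
\]
One step of $\Psi$ moves each wall by at most $2L/\tau=1/20$. Linear combinations of hyperbolic tangents of affine functions are dense in $C^1$ on compact sets \cite{Pinkus}. Hence there is a vector $v(u)$ of such tangents with two properties. First, $\Psi$ is approximated in $C^1$, as closely as we wish, by a map $\tilde\Psi$ whose components are hyperbolic tangents of affine functions of $v$. Second, $X$ is approximated within $1/100$ by an affine function $\tilde X$ of $v$.

Each controller module is active at one parity, when it carries a number along $e_1$, and rests at the other. Two modules, active at even times, carry $u$. Others, active at odd times, carry $v(u)$, from which the first two compute $\tilde\Psi(u)$. For each wall $\ell$ and each integer $1\le j\le L+10$ there is also a \textit{gate}, active at even times, which is driven from the $v$ modules by the field $4\eta(j-\tilde X_\ell)e_1$. It is locked at $\operatorname{sign}(j-\tilde X_\ell)e_1$ whenever $|j-\tilde X_\ell|\ge1/4$. Each gate has a \textit{copy}, active at odd times, which is driven by $\eta e_1$ times the value of the gate.

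Give site $a$ the \textit{position} $a^*(t)=a$ if $a+t$ is even, and $a^*(t)=a+10$ otherwise. The purpose of this shift is to cancel the fatigue at the walls. To produce its state at time $t+1$, site $a$ receives the control field
\begin{equation}
\eta\Big[\sigma_0+\sum_\ell\tfrac12(1+S_{\ell,a^*(t+1)})(\sigma_\ell-\sigma_{\ell-1})\Big],\label{control}
\end{equation}
where $S_{\ell,j}$ is the value of the gate or copy $(\ell,j)$ that is active at time $t$.

Every coupling we have asked for goes from a controller module active at time $t$ to a resting module or a chain site. The reverse coupling required by (\ref{coupling}) therefore acts only on a module which is about to rest. We override it with a bias of order $\eta$ that locks the module at $e_1$. All couplings and biases are $O(\eta)$, so (\ref{range}) makes them available when $C$ is large. The controller then follows its prescription up to errors $O(\beta\omega)$ per step. In particular, $u$ stays in the annuli.

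For even $t$, put $X(t+3)=X(t+4)=\tilde X(u(t))$. These are the walls which (\ref{control}) prescribes at those times. They move by at most $1/10$ per step, and stay at least $19$ from each other and from the ends. Call a site \textit{free} at time $t$ if its position is at distance less than $1/4$ from a wall. Otherwise, its \textit{target} is the memory assigned to its position. We claim that \textit{every site which is not free is locked at its target, and every free site satisfies $|\xi\cdot x_a|\le1+O(\beta\omega)$ for all $\xi$.}

To start the induction, take $u=(0,0)\in\mathcal A_0$ and let the walls be $X^{(0)}$ at times $0$, $1$ and $2$, so that no site is free. Give all the other modules their prescribed memories. Let $\mathcal U$ be the set of states at distance less than $\omega$ from this one.

For the inductive step, the field on site $a$ at time $t$ is
\[
\tfrac12(1-\varrho)\big[g(y_{a-1})x_{a-1}+g(y_{a+1})x_{a+1}\big]
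\]
plus (\ref{control}) and an error $O(\omega)$. If the site is not free at $t+1$ and has target $\sigma$, then (\ref{control}) equals $\eta\sigma+O(\omega)$. Write $a^*=a^*(t+1)$, and note that the sites $a\pm1$ have positions $a^*\pm1$ at time $t$. There are three cases.

If $a^*$ is at distance at least $2$ from all the walls, both neighbors are locked at $\sigma$, and they lock the site at $\sigma$. This case includes the end sites.

Suppose next that $a^*$ is within $2$ of a wall but that the site is not free. The sites $a-2$, $a$ and $a+2$ have the opposite shift at time $t$. Their positions thus lie on one side of that wall, at distances between $5$ and $15$, and they are all locked at the same memory. Consequently $g(y_{a-1})=g(y_{a+1})+O(\omega)$. The neighbor farther from the wall is locked at $\sigma$, and the other satisfies $|\xi\cdot x|\le1+O(\beta\omega)$. It follows that $(\xi\cdot\sigma)(\xi\cdot h_a)\ge\eta-O(\beta\omega)$, so the site is again locked at $\sigma$.

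Finally, if the site is free at wall $\ell$, its neighbors at time $t$ are locked at $\sigma_{\ell-1}$ and $\sigma_\ell$, and the sites $a-2,a,a+2$ are locked as before. Its field is then within $O(\omega)$ of a coordinate plane, or of the axis if $M=1$. Now $G$ preserves the plane spanned by $e_\mu$ and $e_\nu$, and there $G^\mu\pm G^\nu=\tanh(h^\mu\pm h^\nu)$. This gives the required bound, with a constant that does not grow with time, and proves the claim.

Let $\varphi_n$ be the angle of $u(n\tau)\in\mathcal A_0$. Then $\varphi_{n+1}$ equals $8M\varphi_n$ up to an error which is as small as we wish. When $\varphi_n$ lies in the $j$th arc, the walls at time $n\tau$ are within $1$ of $X^{(j)}$, and the claim gives $|m(n\tau)-\sigma_j|\le\varepsilon$. The choice of the gaps now proves (ii).

To prove (i), assign a level to each module at each time. The active $u$ or $v$ modules have level $1$, active gates level $2$, active copies level $3$, and free sites level $4$. All the others are locked and have level $0$. Every entry of the one--step Jacobian is $O(\beta)$. An entry describing the effect of a module on one of equal or lower level is $O(\beta\omega)$, except for the prescribed couplings between $u$ and $v$. This follows from locking at level $0$, and from (\ref{coupling}) at levels $1$ to $3$. At level $4$ we also use that the five sites on which a free site depends are not free.

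Multiply the tangent coordinates at level $l$ by $\beta^{-2l}$. All the entries other than the prescribed couplings then become $O(1/\beta)$. Up to $O(1/\beta)$, the derivative over $\tau$ steps is thus $D\tilde\Psi^{\tau/2}$ on the coordinates of $u$ and zero elsewhere. In the coordinates $(\varphi,r)$, the matrix $D\tilde\Psi^{\tau/2}$ is close to $\operatorname{diag}(8M,0)$. Consider the cone in which $|d\varphi|$ is at least the norm of all the other rescaled components. This cone is preserved, and in it $|d\varphi|$ at least doubles every $\tau$ steps. As the rescaling factors are bounded above and below uniformly in time, (i) follows.

For (iii), any nonempty open subset of $\mathcal U$ contains a short curve along which only $\varphi_0$ varies. On it $|d\varphi_n/d\varphi_0|\ge2^n$, so some $\varphi_{n_0}$ winds twice around the circle. Whenever $\varphi_n$ winds twice along a piece of the curve, there is a closed subpiece on which it runs exactly over any arc we choose. Along that subpiece, $\varphi_{n+1}$ again winds twice. A point common to the resulting nested pieces follows the given sequence of memories. This completes the proof of (C). Changes of order $\omega$ in $P$ are absorbed in the errors above, so $W$ may again be taken rational.

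These results do not contradict the threshold $\Phi_0$ of \cite{JMT}, which concerns the loss of retrieval on uncorrelated graphs. In fact, for $|1-\Phi|\le1/4$ and $T<T_c$, the uniform states $x_a=m_*\sigma$ are linearly stable on every regular wiring. Their multipliers are $\beta(1-m_*^2)g_*\lambda'$ and $\beta(1-m_*^2)(g_*\lambda'-2fm_*^2\lambda'^2)$, with $\lambda'\in[-1,1]$ an eigenvalue of $P$, and these obey the bound (\ref{stable}). Our networks therefore keep all their stable memories alongside the chaotic motion. What the results show is that the degree distribution does not decide whether weak fatigue can produce chaos. It does enter the bound on how fast the activity can change \cite{note2}.

The wirings are engineered, their clocks rely on parallel updating, and the limit of large $N$ and $k$ is taken before that of long times. We make no claim about typical modular graphs or about sequential updating. It also remains open whether the logarithm in (\ref{range}) is necessary.

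\begin{thebibliography}{99}
\bibitem{note1} For rational $W$, such graphs exist whenever the $kP_{ab}$ are integers and the module sizes are even integers larger than $k$. One places a regular graph inside each module and a biregular bipartite graph between each pair. The degree may grow arbitrarily slowly with $N$, for instance as $\ln N$.
\bibitem{note2} Let the modules have different degrees $k_a$, and let $P_{ab}$ count neighbors in units of $\langle k\rangle$. Then $P$ is still self--adjoint, $\beta=\langle k\rangle/(NT)$, $T_c=\|P\|\langle k\rangle/N$ and $|z_a-x_a|\le|f|k_a^2/\langle k\rangle^2$. The proof of (\ref{speed}) gives the same inequality with its right side multiplied by $\langle k^4\rangle^{1/2}/\langle k\rangle^2$.
\end{thebibliography}

\end{document}
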